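\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Spectral Condition of Sharp Order for Leader-Driven Consensus in Signed Social Networks Under Every Delay-Free Asynchronous Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trust and distrust coexist in social networks, and agents revise their opinions at times of their own choosing. This paper asks when one firm agent (leader) persuades all the others under every such schedule. The DeGroot-style rule with signed weights and without communication delays is considered on a directed network of $n$ agents, whose influence matrix $P$ has a positive stationary vector $\pi$. For constant weights, it is proved that every schedule leads to consensus if $P$ is within $c/\log n$ of $\one\pi^T$ in the $\pi$-weighted spectral norm, where $c$ is an absolute constant. No symmetry and no bound on the time between updates are needed, and the leader's share of $\pi$ may be arbitrarily small. The order $1/\log n$ cannot be improved, nor can the order of the convergence rate. As a consequence, in a random signed digraph with constant weights and mean degree at least a sufficiently large multiple of $\log^2n$, with high probability any agent who holds firm persuades everyone under every schedule, provided that trust outweighs distrust on average. The results extend to weights that depend sufficiently weakly on opinion difference. The main tool is a new dimension-free estimate for asynchronous averaging with a disturbance.
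\end{abstract}

\section{Introduction}\label{section:1}

In the DeGroot model \cite{DeGroot}, an agent forms its new opinion as a weighted average of the opinions of its neighbors. If one agent, called the \emph{opinion leader}, never changes its mind and can reach all the others, then the whole network adopts its opinion. For nonnegative weights this kind of convergence is largely insensitive to the times at which the agents update \cite{Chazan,Lubachevsky}.

Distrust is described by negative weights. It can enter through the Altafini rule \cite{Altafini}, where an agent moves toward the opposite of a distrusted opinion, or through the repelling rule \cite{SAB}, where it moves away from that opinion. Shi \emph{et al.} \cite{Shi} studied both rules with a leader, with weights that depend on opinion difference, and with update times chosen freely by the agents. Their example is the film ``12 Angry Men'', in which one juror converts the other eleven although several distrust him. For the repelling rule, which they call DeGroot-style, they proved consensus under an inequality of the form $l^{ph}-s^{ph}<1$. Here $l-1$ measures the distrust, $s<1$, $p$ is the depth of a spanning tree of trust edges, and $h$ bounds the time between updates. The distrust that this inequality tolerates is exponentially small in $h$.

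To our knowledge, the general criteria that hold for all schedules rest on one of two mechanisms; see \cite{Asarin,Survey}. The first replaces every weight by its absolute value, as in the theorem of Chazan and Miranker \cite{Chazan}. This is exact when agents may use outdated information, but it ignores all cancellation between trust and distrust. If the leader is an ordinary member of a large random network, it fails for every fixed positive fraction of distrust. The second is the decrease of a quadratic energy, which requires the weights to be reciprocal, or very nearly so. Neither explains how one agent can prevail in a directed network with widespread distrust.

For synchronous updates the explanation is spectral: it suffices that the second singular value of the influence matrix be less than one. The purpose of this paper is to find the asynchronous counterpart of this condition, for updates without communication delays as in \cite{Shi}. The contributions are as follows.
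\begin{enumerate}
\item[I)] Let $\pi>0$ be stationary for the influence matrix $P$, and let $\sigma$ be the $\pi$-weighted spectral norm of $P-\one\pi^T$. For constant weights, $\sigma\le c/\log n$ implies consensus under every schedule, with a rate per round proportional to the leader's share $\pi_n$ (Theorem~\ref{thm:main}). The same holds for opinion-dependent weights under a smallness condition on their sensitivity. With a larger constant in place of $c$, a periodic schedule can make the opinions diverge (Theorem~\ref{thm:sharp}).

\item[II)] The followers may have a collective mode that decays only at a rate of order $1/n$, so the dynamics is not a small perturbation of a uniform contraction. This is the main difficulty. It is resolved by an estimate for asynchronous averaging with a zero-mean disturbance, whose constant is independent of $n$, $\pi$ and the schedule (Theorem~\ref{thm:disp}).

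\item[III)] In random signed digraphs with constant weights and mean degree at least a large multiple of $\log^2n$, it suffices with high probability that trust outweigh distrust on average (Theorem~\ref{thm:random}). For weights $\pm1$, any fixed fraction of distrust below one half is therefore tolerated.
\end{enumerate}

The size of a trajectory is measured in a form of the interpolation norm of Pisier and Xu \cite{PX}. The factor $\log n$ is that of triangular truncation \cite{KP}, which Oswald \cite{Oswald} (see also \cite{OZ}) used to analyze cyclic relaxation for positive definite matrices. Here the matrix is not symmetric, and an agent may update arbitrarily often while another waits. The test function behind Theorem~\ref{thm:disp} is suggested by Kaplan's use of the Hilbert transform for parabolic equations \cite{Kaplan}, but its construction is different.

Section~\ref{section:2} collects preliminaries and Section~\ref{section:3} states the model. Section~\ref{section:4} estimates the dispersion of opinions, and Section~\ref{section:5} proves the consensus theorem and its sharpness. Section~\ref{section:6} treats random networks, and Section~\ref{section:7} concludes.

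\section{Preliminaries}\label{section:2}

\subsection{Matrix notations}

Throughout, $n\ge2$, $\one$ is the vector of ones, and $r_+=\max\{r,0\}$. For a positive probability vector $\pi$, put $\Pi=\one\pi^T$ and $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. The induced matrix norm is also written $\|\cdot\|_\pi$, and $\|\cdot\|_2$ is the Euclidean norm. The oscillation and the total variation of a function are $\osc(f)=\sup f-\inf f$ and $\TV(f)$. Except in Section~\ref{section:6}, $C$ denotes an absolute constant that may change from line to line.

\subsection{Supporting definitions and lemmas}

\begin{definition}
For a real function $f$ of bounded variation on $G\subset\mathbb R$ and $c>0$, let
\[
V_c(f;G)=\sup\sum_k\big(|f(t_k)-f(t_{k-1})|-c\big)_+,\qquad \Phi(f;G)=\int_0^\infty V_c(f;G)\,dc,
\]
where the supremum is over finite increasing sequences in $G$. For a function $x$ with values in $\mathbb R^n$, let $\|x\|_{\Phi,G}^2=\sum_i\pi_i\Phi(x_i;G)$. The set $G$ is omitted when it is clear.
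\end{definition}

The quantity $V_c$ is the truncated variation \cite{Lochowski}, and $\sqrt\Phi$ is a version of the real interpolation norm between bounded variation and boundedness \cite{PX}. The three lemmas of this subsection belong to that theory, and no novelty is claimed for them. Proofs are included in the form needed here.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $\Phi$ is convex, and $\sqrt\Phi$ is a seminorm that vanishes on constants.
\item[(b)] $\Phi(f\circ\tau)\le\Phi(f)$ if $\tau$ is nondecreasing, and $\Phi(\psi\circ f)\le\ell^2\Phi(f)$ if $\psi$ is $\ell$-Lipschitz on the range of $f$.
\item[(c)] $V_c$ and $\Phi$ are superadditive over intervals with disjoint interiors. Moreover $\osc(f)^2\le2\Phi(f)$, with equality for monotone $f$.
\item[(d)] If the domain is partitioned into consecutive blocks $G_k$ and $|f|\le M_k$ on $G_k$, then $\Phi(f)\le\sum_k\big(\Phi(f;G_k)+2M_k^2\big)$.
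\item[(e)] Linear interpolation of a finite sequence does not change $\Phi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each $V_c$ is even and convex, and $V_c(\ell f)=\ell V_{c/\ell}(f)$ for $\ell>0$. Thus $\Phi$ is even, convex and homogeneous of degree two, which gives (a). Statements (b) and (c) follow from the definition. In (d), an increment from block $k$ to another block $l$ contributes at most $(M_k-c/2)_++(M_l-c/2)_+$. Each block occurs in at most two such increments, and $\int_0^\infty(M-c/2)_+dc=M^2$. Finally, the interpolation equals $\int_0^1f[\lfloor u+v\rfloor]\,dv$ at time $u$, so (e) follows from (a) and (b).
\end{IEEEproof}

\begin{lemma}\label{lem:young}
If $w,m$ are continuous and piecewise linear on $G=[g,g']$, then
\[
\Big|\int_G\big(w-w(g)\big)\,dm\Big|\le C\sqrt{\Phi(w)\Phi(m)} .
\]
\end{lemma}

\begin{IEEEproof}
Assume $w(g)=m(g)=0$. For $k\in\mathbb Z$, mark $g$ and then each successive time at which $m$ has moved by $2^{k+1}$ since the previous mark. Let $m_k$ interpolate $m$ linearly between the marks and be constant after the last one. Then $|m-m_k|\le2^{k+2}$, $\TV(m_k)\le2V_{2^k}(m)$, and $m_k=0$ for large $k$. Define $w_k$ in the same way. The integrals $J_k=\int w_k\,dm_k$ tend to $\int w\,dm$ as $k\to-\infty$. Integrating the second term below by parts gives
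\[
|J_k-J_{k+1}|=\Big|\int(w_k-w_{k+1})\,dm_k+\int w_{k+1}\,d(m_k-m_{k+1})\Big|\le C2^k\big(V_{2^k}(m)+V_{2^k}(w)\big).
\]
Since $\sum_k2^kV_{2^k}\le2\Phi$, we obtain $|\int w\,dm|\le C(\Phi(w)+\Phi(m))$. Now replace $(w,m)$ by $(\ell w,m/\ell)$ and optimize over $\ell>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:log}
For every $n\times n$ matrix $S$ and every sequence $x[0],\ldots,x[T]$ in $\mathbb R^n$,
\[
\|Sx\|_\Phi\le C\log n\,\|S\|_\pi\|x\|_\Phi .
\]
\end{lemma}

\begin{IEEEproof}
After multiplying coordinate $i$ by $\sqrt{\pi_i}$, we may use unweighted sums and assume $\|S\|_2=1$. Interpolate $x$ linearly and put $z=Sx$. Fix $a>0$ and define
\[
\delta=\frac{a}{12\sqrt n},\qquad \vartheta(t)=\sum_j\int_\delta^{n^2a}V_c(x_j;[0,t])\,dc,\qquad \Omega=\vartheta(T).
\]
The function $\vartheta$ is continuous and nondecreasing. Let $u_k=2^k(a/12)^2$ for $0\le k\le K=\lceil3\log_2n\rceil$, and note that $u_K<(n^2a-\delta)^2/2$.

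Suppose $s\le t$ and $\vartheta(t)-\vartheta(s)\le u_k$. By superadditivity, $\Delta=x(t)-x(s)$ satisfies $\sum_j\int_\delta^{n^2a}(|\Delta_j|-c)_+dc\le u_k$. Hence $|\Delta_j|<n^2a$ for all $j$, and $\sum_j(|\Delta_j|-\delta)_+^2\le2u_k$. It follows that
\begin{equation}\label{eq:holder}
\|z(t)-z(s)\|_2\le\sqrt{2u_k}+\delta\sqrt n\le3\sqrt{u_k}.
\end{equation}

Let $z^k(t)$ be the value of $z$ at the first time when $\vartheta$ equals $u_k\lfloor\vartheta(t)/u_k\rfloor$. By (\ref{eq:holder}), $\|z-z^0\|_2\le a/4$ at all times. The function $z^k-z^{k+1}$ is constant on each block $\{t:\lfloor\vartheta(t)/u_k\rfloor=l\}$. It vanishes for $l=0$ and has norm at most $3\sqrt{u_k}$ on the other blocks, of which there are at most $\Omega/u_k$. Lemma~\ref{lem:basic}(d) gives $\sum_i\Phi(z_i^k-z_i^{k+1})\le18\Omega$. Also, $z^K$ has at most $\Omega/u_K$ jumps, each of $\ell_1$ norm at most $3\sqrt{nu_K}$. Therefore
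\[
\sum_i\Phi(z_i^0-z_i^K)\le18K^2\Omega,\qquad \sum_i\TV(z_i^K)\le\frac{36\,\Omega}{na}.
\]
For $c\ge a$ we have $V_c(z_i)\le V_{c/2}(z_i^0-z_i^K)+\TV(z_i^K)$, and so
\[
\sum_i\int_a^{na}V_c(z_i)\,dc\le36(K^2+1)\sum_j\int_{a/n^5}^{n^2a}V_c(x_j)\,dc .
\]
Sum over $a=n^l$, $l\in\mathbb Z$. Each $c$ is counted at most eight times on the right.
\end{IEEEproof}

\subsection{Signed social network}

The network is a signed digraph without loops on the agents $v_1,\ldots,v_n$. We put $a_{ij}=1$ if $v_i$ trusts $v_j$, $a_{ij}=-1$ if $v_i$ distrusts $v_j$, and $a_{ij}=0$ if $v_i$ does not listen to $v_j$. No relation between $a_{ij}$ and $a_{ji}$ is assumed. Agent $v_n$ is the leader, and the others are followers.

\subsection{Asynchronous interaction}

A \emph{schedule} assigns to each follower an infinite set of update times in $\{0,1,2,\ldots\}$. Any number of followers may update simultaneously. Put $t_0=0$, and let $t_{k+1}$ be the least integer such that every follower updates in $[t_k,t_{k+1})$. These intervals are the \emph{rounds}, and $k(t)=\max\{k:t_k\le t\}$ is the number of rounds completed by time $t$. The lengths of the rounds need not be bounded. If every follower updates in each window of $h$ steps, as in \cite{Shi}, then $k(t)\ge\lfloor t/h\rfloor$.

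\section{Model formulation}\label{section:3}

Let $x_i[t]\in\mathbb R$ be the opinion of $v_i$, and let $f_{ij}(r)>0$ be its level of trust or distrust toward $v_j$ when their opinions differ by $r\ge0$. At each of its update times, follower $v_i$ applies the DeGroot-style rule of \cite{Shi},
\begin{equation}\label{eq:model}
x_i[t+1]=\theta_ix_i[t]+(1-\theta_i)\frac{\sum_ja_{ij}f_{ij}(|x_j[t]-x_i[t]|)\,x_j[t]}{\sum_ja_{ij}f_{ij}(|x_j[t]-x_i[t]|)},
\end{equation}
where $\theta_i\in[0,1)$ is its self-confidence. At other times it keeps its opinion, and the leader always does. Put $\theta_{\max}=\max_{i<n}\theta_i$. \emph{Consensus} means that $x_i[t]\to x_n[0]$ for all $i$.

\begin{assumption}\label{as:1}
Every follower has positive net trust $d_i=\sum_ja_{ij}f_{ij}(0)>0$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\varepsilon\ge0$, the functions $\psi_{ij}(r)=r\big(f_{ij}(|r|)/f_{ij}(0)-1\big)$ are Lipschitz on $\mathbb R$, with $|\psi_{ij}'(r)|\le\varepsilon\min\{1,|r|\}$ almost everywhere.
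\end{assumption}

Constant weights correspond to $\varepsilon=0$. Another example is $f_{ij}(r)=f_{ij}(0)\big(1-a_{ij}\frac{\varepsilon r}{2(1+r)}\big)$ with $\varepsilon<2$, for which trust decreases and distrust increases with opinion difference.

For $i<n$ put $p_{ij}=a_{ij}f_{ij}(0)/d_i$. Choose a positive probability vector $\pi$, and complete the \emph{influence matrix} $P=[p_{ij}]$ by the unique last row for which $\pi^TP=\pi^T$. Then $P\one=\one$. The last row has no effect on the dynamics, because the leader never updates. Define
\[
\sigma=\|P-\Pi\|_\pi,\qquad \rho=\max\Big\{\max_{i<n}\sum_j|p_{ij}|,\ \max_j\frac1{\pi_j}\sum_{i<n}\pi_i|p_{ij}|\Big\},\qquad \eta=\varepsilon\rho .
\]
The mean opinion and the vector of deviations from it are
\[
m[t]=\pi^Tx[t],\qquad y[t]=x[t]-m[t]\one .
\]
We call $\|y[t]\|_\pi$ the \emph{dispersion}.

\begin{remark}\label{rem:any}
The natural case is that of a network in which all $n$ agents have rows of weights, the resulting matrix has a positive stationary vector $\pi$, and one agent decides to hold firm. Then $P$ is that matrix, and $\sigma$ is its second singular value in the $\pi$-weighted norm whenever $\sigma\le1$. In particular, $\sigma$ does not depend on which agent is the leader.
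\end{remark}

\section{Discussion on opinion dispersion}\label{section:4}

This section studies the auxiliary system
\begin{equation}\label{eq:aux}
x_i[t+1]=x_i[t]+\lambda_i(t)\big(m[t]+w_i[t]-x_i[t]\big),\qquad \lambda_i(t)\in[0,1],\qquad \pi^Tw[t]=0,
\end{equation}
for $i=1,\ldots,n$, with arbitrary step sizes $\lambda_i(t)$ and an arbitrary zero-mean disturbance $w$. The residuals $m+w_i-x_i$ have mean zero. Integrating this identity against $dm$ controls only the net change of $m$ between two updates of an agent. It misses the excursions that $m$ makes while the agent waits. The next lemma supplies a weight that detects these excursions on all time intervals at once.

\begin{lemma}\label{lem:key}
There are absolute constants $c_1,C_1>0$ with the following property. Let $m$ be the linear interpolation of a finite real sequence. Then there is a bounded measurable function $\kappa\ge0$ such that, for every interval $G=[g,g']$ with integer endpoints in the domain of $m$ and every continuous piecewise linear $w$,
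\begin{equation}\label{eq:key}
\int_G\big(m-m(g)+w-w(g)\big)\,\kappa\,dm\ \ge\ c_1\Phi(m;G)-C_1\Phi(w;G).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $\kappa$ will be bounded by an absolute constant. By perturbing the sequence and taking a weak-$*$ limit of the corresponding functions $\kappa$, we may therefore assume that $m$ has distinct values at the integers. Extend $m$ to $\mathbb R$, linearly between integers and keeping this property, so that it is unbounded above and below on both half-lines. The levels taken at integers form a null set and are ignored in the integrals below.

\emph{Part I: Construction of $\kappa$.} The \emph{forward excursion} from a time $u$ is the interval from $u$ to the next time at which $m=m(u)$. Let $H^+(u)$ be the maximum of $|m-m(u)|$ on it. The backward excursion and $H^-(u)$ are defined symmetrically.

A \emph{crossing} is an interval $I=[s,t]$, $s<t$, such that $m$ lies strictly between $m(s)$ and $m(t)$ on $(s,t)$. Its height is $c(I)=|m(t)-m(s)|$, and $\sgn(I)$ is the sign of $m(t)-m(s)$. Define a measure $\mu$ on crossings by
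\[
\int F\,d\mu=\iint_{a<b}\ \sum_{I:\,m(I)=[a,b]}F(I)\,da\,db .
\]
A crossing is determined by its start $s$ and its height $c\in(0,H^+(s)]$. In these coordinates $d\mu=|dm(s)|\,dc$, by a change of variables on each linear piece. Likewise $d\mu=|dm(t)|\,dc$ with $c\in(0,H^-(t)]$. Put
\[
d\nu=\frac{d\mu}{\max\{H^+(s),H^-(t)\}}\le\frac{d\mu}{c(I)} .
\]
The images of $\nu$ under $I\mapsto s$ and $I\mapsto t$ are then $\kappa^+|dm|$ and $\kappa^-|dm|$, with $0\le\kappa^\pm\le1$. The slope of $m$ has the sign $\sgn(I)$ at both ends of $I$. Hence, for bounded measurable $\varphi$ of compact support,
\begin{equation}\label{eq:test}
\int\varphi\,(\kappa^--\kappa^+)\,dm=\int\sgn(I)\big(\varphi(t)-\varphi(s)\big)\,d\nu(I).
\end{equation}
We take $\kappa=2050+\kappa^--\kappa^+$.

\emph{Part II: The measure $\nu$ detects every excursion.} Fix $G$. From now on $\Phi$ and $\osc$ refer to $G$. Put $D=m(g')-m(g)$. Let $\Gamma$ be the $\nu$-integral, over all crossings $I$ with at least one end in $G$, of the absolute increment of $m$ over $I\cap G$. We claim that
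\begin{equation}\label{eq:claim}
\Phi(m)\le\tfrac32D^2+512\,\Gamma .
\end{equation}

For a local maximum $p$ in the interior of $G$, let $\alpha_p$ be the largest $\alpha$ for which some interval $[p',p'']\subset G$ containing $p$ satisfies $m(p')=m(p'')=m(p)-\alpha$ and $m\le m(p)$ on $[p',p'']$. Define $\alpha_p$ symmetrically for local minima.

An interval over which $m$ changes by $\Delta$ contains a crossing of the band $[a,a+c]$ for a set of values $a$ of measure at least $(|\Delta|-c)_+$. Thus $\Phi(m)\le\mu\{I:I\subset G\}$. The crossings of a fixed band alternate in direction. The first crossing in $G$ of each band contributes, in total, $\osc(m)^2/2$. Between an upward crossing and the next downward one there is a local maximum $p$ such that $[m(p)-\alpha_p,m(p)]$ contains the band. The symmetric statement holds for minima. Hence $\Phi(m)\le\frac12\osc(m)^2+\frac12\sum_p\alpha_p^2$. Moreover, $\osc(m)$ is at most $|D|$ plus the values $\alpha_p$ at the global maximum and minimum on $G$, when these are interior. Consequently,
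\begin{equation}\label{eq:prom}
\Phi(m)\le\tfrac32D^2+2\sum_p\alpha_p^2 .
\end{equation}

Now fix a local maximum $p$, write $\alpha=\alpha_p$, and shift the levels so that $m(p)=0$. Let $q^-<p<q^+$ be the zeros of $m$ adjacent to $p$ on the real line, and let $-b^\pm$ be the minimum of $m$ between $p$ and $q^\pm$. The definitions of $\nu$ and $\Gamma$ are invariant under time reversal, so we may assume $b^-\le b^+$. Let $p'$ be the last time before $p$ with $m=-\alpha$. Then $p'\in G$ and $p'>q^-$.

For $e\in(0,\alpha/4)$, let $t_e$ be the first time after $p'$ with $m=-e$, and put $B_e=e+H^-(t_e)$. The backward excursion from $t_e$ contains $p'$ and lies to the right of $q^-$, so $\alpha\le B_e\le b^-$. For $e'\in(\alpha/2,B_e)$, let $s$ be the last time before $p$ with $m=-e'$, and let $t$ be the first time after $s$ with $m=-e$. Then $I=[s,t]$ is a crossing of $[-e',-e]$ with the following properties.
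\begin{itemize}
\item We have $t\in G$ and $H^-(t)\le B_e$. Indeed, if $e'>\alpha$, then $s$ lies in the backward excursion from $t_e$, and $t=t_e$. If $e'\le\alpha$, then $s\ge p'$. In that case either $t=t_e$, or the backward excursion from $t$ lies in $[t_e,p]$, where $m>-\alpha$.
\item Since $e'<b^-\le b^+$, the forward excursion from $s$ contains $p$ and lies in $(q^-,q^+)$. Its highest point is therefore $p$, and $H^+(s)=e'\le B_e$.
\item The absolute increment of $m$ over $I\cap G$ is $e'-e\ge\alpha/4$ if $s\ge g$, and is $|m(g)+e|$ otherwise.
\end{itemize}
These crossings contribute to $\Gamma$ at least
\[
\int_0^{\alpha/4}\frac{B_e-\alpha/2}{B_e}\,\min\Big\{\frac\alpha4,\,|m(g)+e|\Big\}\,de\ \ge\ \frac12\cdot\frac{(\alpha/4)^2}{4}=\frac{\alpha^2}{128}.
\]
Local minima are treated in the same way. A crossing $[s,t]$ is used for $p$ only if $p$ is the extreme point of the forward excursion from $s$ or, in the time-reversed case, of the backward excursion from $t$. Each crossing is thus used at most twice, and $\Gamma\ge\sum_p\alpha_p^2/256$. With (\ref{eq:prom}), this proves (\ref{eq:claim}).

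\emph{Part III: Proof of (\ref{eq:key}).} If a crossing starts in $G$ and ends after $g'$, its start is the last visit in $G$ to its level. Since $\kappa^+\le1$, these crossings have total $\nu$-mass at most $\osc(m)$. The same bound holds for the crossings that start before $g$ and end in $G$.

Apply (\ref{eq:test}) with $\varphi=m-m(g)$ on $G$ and $\varphi=0$ elsewhere. For a crossing that ends in $G$, the integrand is the absolute increment of $m$ over $I\cap G$. For one that starts in $G$ and ends later, it is that absolute increment minus $\sgn(I)D$. Hence
\begin{equation}\label{eq:mpart}
\int_G\big(m-m(g)\big)(\kappa^--\kappa^+)\,dm\ge\Gamma-|D|\,\osc(m).
\end{equation}

Next take $\varphi=w-w(g)$ on $G$ and $\varphi=0$ elsewhere. The crossings with exactly one end in $G$ contribute at most $2\,\osc(w)\osc(m)$ in absolute value. For $I\subset G$ of height $c$, use
\[
|w(t)-w(s)|\le c/2+\big(|w(t)-w(s)|-c/2\big)_+ .
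\]
The first term integrates to at most $\Gamma/2$. For fixed $c$ and $a\in[0,c)$, the crossings of the bands $[a+kc,a+(k+1)c]$, $k\in\mathbb Z$, have disjoint interiors. As $d\nu\le d\mu/c$, the second term integrates to at most $\int_0^\infty V_{c/2}(w)\,dc=2\Phi(w)$.

Finally, $\int_G(m-m(g))\,dm=D^2/2$. Combining these bounds with (\ref{eq:mpart}), Lemma~\ref{lem:young} and Lemma~\ref{lem:basic}(c), the left side of (\ref{eq:key}) is at least
\[
1025D^2+\frac\Gamma2-|D|\sqrt{2\Phi(m)}-2\Phi(w)-C\sqrt{\Phi(w)\Phi(m)} .
\]
By (\ref{eq:claim}), $\Gamma/2\ge\Phi(m)/1024-D^2$. Also $|D|\sqrt{2\Phi(m)}\le1024D^2+\Phi(m)/2048$. The expression is therefore at least $\Phi(m)/2048-2\Phi(w)-C\sqrt{\Phi(w)\Phi(m)}$, which gives (\ref{eq:key}) with $c_1=1/4096$.
\end{IEEEproof}

We can now bound the response of (\ref{eq:aux}) to a disturbance.

\begin{theorem}\label{thm:disp}
There is an absolute constant $C_2\ge1$ such that every solution of (\ref{eq:aux}) satisfies, for all $T\ge1$,
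\begin{equation}\label{eq:disp}
\|y\|_{\Phi,[0,T]}\le C_2A,\qquad\text{where }A=\|y[0]\|_\pi+\|w[0]\|_\pi+\|w\|_{\Phi,[0,T-1]} .
\end{equation}
Suppose in addition that $0=t_0<\cdots<t_k\le T$, and that for every $i<n$ each interval $[t_l,t_{l+1})$ contains a time with $\lambda_i(t)\ge\lambda$. Then
\begin{equation}\label{eq:res}
\lambda\pi_n\sum_{l=0}^{k-1}\big\|w[t_l]-y[t_l]\big\|_\pi^2\le C_2^2A^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The value $w[T]$ does not occur in the statement, so we may take $w[T]=w[T-1]$. Put $m[-1]=m[0]$ and $w[-1]=y[0]$. Interpolate $m$ and $w$ linearly on $[-1,T]$, and let $z_i=m+w_i$. Then $z[-1]=x[0]$, $\pi^Tz=m$, and $\|w\|_{\Phi,[-1,T]}\le A$ by Lemma~\ref{lem:basic}.

For each $i$, form a random set that contains $-1$ and contains each $t\in\{0,\ldots,T-1\}$ independently with probability $\lambda_i(t)$. It cuts $[-1,T]$ into intervals $G=[g,g']$, called the \emph{gaps} of $i$. Put $\tau_i(u)=g$ for $u\in(g,g']$. Only these sets are random, and the paths $m$, $w$, $z$ stay fixed. Induction in (\ref{eq:aux}) gives
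\begin{equation}\label{eq:rep}
x_i[t]=\E\,z_i(\tau_i(t)),\qquad0\le t\le T .
\end{equation}
For $u\in(t-1,t]$ we have $\tau_i(u)=\tau_i(t)$, and hence
\[
\sum_i\pi_i\,\E\big[z_i(u)-z_i(\tau_i(u))\big]=m(u)-m[t].
\]
Multiply by $\kappa(u)m'(u)$, with $\kappa$ from Lemma~\ref{lem:key}, and integrate over $[-1,T]$. The right side gives a nonpositive result, because $(m(u)-m[t])m'(u)=(u-t)m'(u)^2\le0$. On the left side, apply (\ref{eq:key}) to every gap. By superadditivity,
\begin{equation}\label{eq:psi}
\Psi:=\sum_i\pi_i\,\E\sum_{G}\Phi(m;G)\le\frac{C_1}{c_1}\sum_i\pi_i\,\E\sum_G\Phi(w_i;G)\le\frac{C_1}{c_1}A^2,
\end{equation}
where $G$ runs over the gaps of $i$.

By (\ref{eq:rep}), $y_i=\E[w_i\circ\tau_i-(m-m\circ\tau_i)]$ at the times $0,\ldots,T$. Parts (c) and (d) of Lemma~\ref{lem:basic} give $\Phi(m-m\circ\tau_i)\le5\sum_G\Phi(m;G)$. Parts (a) and (b) then give $\|y\|_{\Phi,[0,T]}\le A+\sqrt{5\Psi}$, which proves (\ref{eq:disp}).

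For (\ref{eq:res}), put $r=w-y=z-x$, so that $r_i[t]=\E[z_i(t)-z_i(\tau_i(t))]$. Let $i<n$. The event that the random set of $i$ meets $[t_l,t_{l+1})$ has probability at least $\lambda$ and is independent of $\tau_i(t_l)$. On this event, the gap with $g<t_l\le g'$ ends before $t_{l+1}$. Each gap arises in this way for at most one $l$. By Jensen's inequality,
\[
\lambda\sum_{l<k}r_i[t_l]^2\le\E\sum_G\osc(z_i;G)^2\le4\,\E\sum_G\big(\Phi(m;G)+\Phi(w_i;G)\big).
\]
Since $\pi^Tr=0$, the Cauchy--Schwarz inequality gives $\pi_n^2r_n^2\le(1-\pi_n)\sum_{i<n}\pi_ir_i^2$, that is, $\pi_n\|r\|_\pi^2\le\sum_{i<n}\pi_ir_i^2$. The left side of (\ref{eq:res}) is thus at most $4(\Psi+A^2)$, and (\ref{eq:psi}) completes the proof.
\end{IEEEproof}

\section{Discussion on opinion consensus}\label{section:5}

We return to the signed network and present the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Consider model (\ref{eq:model}) under Assumptions~\ref{as:1} and \ref{as:2}. Suppose that
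\begin{equation}\label{eq:cond1}
\sigma\le\frac{c_0}{\log n}
\end{equation}
and
\begin{equation}\label{eq:cond2}
\eta\Big(1+\frac{\min\{1,\|y[0]\|_\pi\}}{\sqrt{\pi_n}}\Big)\le c_0,\qquad \eta\le\min_{i<n}\theta_i .
\end{equation}
Then, under every schedule, the denominators in (\ref{eq:model}) are positive, consensus is achieved, and
\begin{equation}\label{eq:rate}
\|y[t]\|_\pi\le C_0\exp\big(-c_0(1-\theta_{\max})\,\pi_n\,k(t)\big)\,\|y[0]\|_\pi .
\end{equation}
For constant weights $\eta=0$, so (\ref{eq:cond1}) alone suffices for all initial opinions and all $\theta_i\in[0,1)$.
\end{theorem}

\begin{IEEEproof}
\emph{Part I: Reduction to (\ref{eq:aux}).} Since $|\psi_{ij}(r)|\le\varepsilon|r|$, the denominator in (\ref{eq:model}) equals $d_ie_i(t)$ with $|e_i(t)-1|\le\eta<1$. Put $\lambda_i(t)=(1-\theta_i)/e_i(t)$ at the update times of follower $v_i$, and $\lambda_i(t)=0$ at other times and for the leader. At update times, $\lambda_i(t)$ lies between $\lambda=(1-\theta_{\max})/2$ and $1$. The trajectory then satisfies (\ref{eq:aux}) with $w[t]=N(y[t])$, where $N(y)=(P-\Pi)y+Q(y)$ and
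\[
Q_i(y)=\sum_jp_{ij}\psi_{ij}(y_j-y_i)\quad(i<n),\qquad Q_n(y)=-\frac1{\pi_n}\sum_{i<n}\pi_iQ_i(y).
\]
The last coordinate can be chosen freely because $\lambda_n=0$, and this choice gives $\pi^TN(y)=0$.

Let $y$ be any finite sequence in $\mathbb R^n$, and put $\phi_i=\sqrt{\Phi(y_i)}$ and $y_i^*=\max_t|y_i[t]|$. By Lemma~\ref{lem:basic}(a),(b),
\[
\sqrt{\Phi(Q_i(y))}\le\varepsilon\sum_j|p_{ij}|\min\{1,y_i^*+y_j^*\}\,(\phi_i+\phi_j),\qquad i<n .
\]
Every vector $v$ satisfies $\sum_{i<n}\sum_j\pi_i|p_{ij}|(v_i+v_j)^2\le4\rho\|v\|_\pi^2$. The Cauchy--Schwarz inequality therefore yields
\[
\sum_{i<n}\pi_i\Phi(Q_i(y))\le4\eta^2\|y\|_\Phi^2,\qquad \pi_n\sqrt{\Phi(Q_n(y))}\le4\eta\min\{1,\|y^*\|_\pi\}\,\|y\|_\Phi .
\]
Together with Lemma~\ref{lem:log}, this gives
\[
\|N(y)\|_\Phi\le\Big(C\sigma\log n+2\eta+\frac{4\eta\min\{1,\|y^*\|_\pi\}}{\sqrt{\pi_n}}\Big)\|y\|_\Phi .
\]
Put $M=4C_2$, and let $Y$ be the initial dispersion of the trajectory. If $c_0$ is small enough, (\ref{eq:cond1}) and (\ref{eq:cond2}) imply
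\begin{equation}\label{eq:gain}
\|N(y)\|_\Phi\le\frac{\|y\|_\Phi}{2C_2}\qquad\text{whenever }\|y^*\|_\pi\le4M^2Y .
\end{equation}
Applied to the two-term sequence $(0,v)$, this shows that $\|N(v)\|_\pi\le\|v\|_\pi/2$ whenever $\|v\|_\pi\le4M^2Y$.

\emph{Part II: Boundedness.} We claim that if the trajectory satisfies $\|y[s]\|_\pi\le2MY$, then
\begin{equation}\label{eq:boot}
\|y\|_{\Phi,[s,T]}\le M\|y[s]\|_\pi\qquad\text{for all }T\ge s .
\end{equation}
This is trivial for $T=s$. Assume it for $T-1$. By Lemma~\ref{lem:basic}(c), on $[s,T-1]$ we have $\|y^*\|_\pi\le(1+\sqrt2M)\|y[s]\|_\pi\le4M^2Y$. Hence (\ref{eq:gain}) gives $\|w\|_{\Phi,[s,T-1]}\le2\|y[s]\|_\pi$ and $\|w[s]\|_\pi\le\|y[s]\|_\pi/2$. Theorem~\ref{thm:disp}, started at time $s$, applies with $A\le4\|y[s]\|_\pi$ and gives (\ref{eq:boot}) for $T$.

Taking $s=0$ shows that $\|y[t]\|_\pi\le2MY$ for all $t$. Thus (\ref{eq:boot}) holds for every $s$, and
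\begin{equation}\label{eq:bounded}
\|y[t]\|_\pi\le2M\|y[s]\|_\pi\quad(t\ge s),\qquad \|w[t]-y[t]\|_\pi\ge\tfrac12\|y[t]\|_\pi .
\end{equation}

\emph{Part III: Decay.} Apply (\ref{eq:res}) to $k$ consecutive rounds starting at $t_j$, again with $A\le4\|y[t_j]\|_\pi$. Using both parts of (\ref{eq:bounded}),
\[
\frac{k}{4M^2}\|y[t_{j+k}]\|_\pi^2\le\sum_{l=j}^{j+k-1}\|y[t_l]\|_\pi^2\le\frac{4M^2}{\lambda\pi_n}\|y[t_j]\|_\pi^2 .
\]
The dispersion is therefore halved after every $\lceil64M^4/(\lambda\pi_n)\rceil$ rounds. With (\ref{eq:bounded}), this proves (\ref{eq:rate}) after decreasing $c_0$. Finally, $x_i[t]-x_n[0]=y_i[t]-y_n[t]\to0$.
\end{IEEEproof}

\begin{remark}
The order of the exponent in (\ref{eq:rate}) cannot be improved. In the complete network with equal constant trust, $\pi_n=1/n$ and $\sigma=1/(n-1)$. If the followers agree initially, have a common self-confidence $\theta$, and update together, then each round multiplies the dispersion by exactly $1-(1-\theta)/(n-1)$.
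\end{remark}

The next theorem shows that the logarithm in (\ref{eq:cond1}) is necessary, and that it is caused by asynchrony alone. The construction uses a discrete Hilbert matrix, the classical extremal example for triangular truncation \cite{KP}.

\begin{theorem}\label{thm:sharp}
Fix a common self-confidence $\theta\in[0,1)$. For all large $n$ there is a signed network with constant weights and uniform $\pi$ such that Assumption~\ref{as:1} holds, every follower trusts the leader, and
\[
\sigma\le\frac{8}{(1-\theta)\log n}.
\]
On this network synchronous updating always achieves consensus, but some periodic schedule of period less than $n$ has an exponentially growing trajectory.
\end{theorem}

\begin{IEEEproof}
In this proof the stationary vector is uniform, and $\pi$ denotes the number $3.14\ldots$ Put $K=\lfloor(n-1)/2\rfloor$ and $\gamma=7/((1-\theta)\log K)$. For $0\le k,l<K$, let
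\[
H_{kl}=\frac1{K\sin(\pi(k-l)/K)}\quad(k\ne l),\qquad H_{kk}=0 .
\]
For odd $j$ with $0<j<2K$, the vectors $(e^{\mathrm i\pi jk/K})_k$ form an orthogonal eigenbasis of $H$, with eigenvalues
\[
\sum_{r=1}^{K-1}\frac{e^{-\mathrm i\pi jr/K}}{K\sin(\pi r/K)}=-\mathrm i\,\frac{K-j}{K}.
\]
Here the real part cancels under $r\mapsto K-r$, and the imaginary part is a sum of values of the Dirichlet kernel. Thus $\|H\|_2\le1$.

Label $2K$ of the followers by $(k,s)$, with $0\le k<K$ and $s=\pm1$. Start with $p_{ij}=1/(n-1)$ for all $i\ne j$, and add $\gamma ss'H_{kl}/2$ to the entry in row $(k,s)$ and column $(l,s')$. Use these numbers as the signed weights. All row and column sums are one, and $\sigma\le\gamma+1/(n-1)$, which gives the stated bound for large $n$. Once $\sigma<1$, we have $\|Pv\|_2<\|v\|_2$ for every nonconstant $v$. The follower block of $P$ then has norm less than one, so synchronous updating achieves consensus.

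Now let the pair $(k,\pm1)$ update at the times $t\equiv k\pmod K$, and let the remaining follower, if there is one, update at all times. The states with $x_{(k,s)}=s\xi_k$ and all other opinions zero form an invariant set. On it, an update replaces $\xi_k$ by $\beta\xi_k+(1-\theta)\gamma(H\xi)_k$, where $\beta=\theta-(1-\theta)/(n-1)$. We look for a trajectory in which the update at time $t=k+qK$ produces $\xi_k=(-1)^q\zeta^t$, with $q=-1$ giving the initial values. This is a trajectory exactly when
\[
1+\beta\zeta^{-K}=(1-\theta)\gamma\sum_{r=1}^{K-1}\frac{\zeta^{-r}}{K\sin(\pi r/K)} .
\]
At $\zeta=1$ the right side is at least $(1-\theta)\gamma(\log K)/\pi=7/\pi$, and the left side is at most $2$. As $\zeta\to\infty$, the right side tends to $0$ and the left side to $1$. Hence there is a root $\zeta>1$.
\end{IEEEproof}

\section{Results for random networks}\label{section:6}

\subsection{Networks with widespread distrust}

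Fix $\alpha,\iota>0$ and $q\in[0,1)$ such that trust outweighs distrust on average:
\begin{equation}\label{eq:avg}
(1-q)\alpha>q\iota .
\end{equation}
Each ordered pair of distinct agents is independently an edge with probability $d/n$. Independently, an edge is a distrust edge with $f_{ij}(0)=\iota$ with probability $q$, and otherwise a trust edge with $f_{ij}(0)=\alpha$. The leader ignores its incoming edges. In this section, constants may depend on $\alpha,\iota,q$.

\begin{theorem}\label{thm:random}
Assume (\ref{eq:avg}). There is a constant $C_*$ such that, if $C_*\log^2n\le d\le n$, the following holds with probability tending to one as $n\to\infty$. For every choice of the leader, Assumption~\ref{as:1} and condition (\ref{eq:cond1}) hold with $1/(2n)\le\pi_i\le2/n$ and $\rho\le C_*$. Hence, for constant weights, consensus is achieved for every leader, schedule, choice of $\theta_i\in[0,1)$ and initial state, and
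\[
\|y[t]\|_\pi\le C_0\exp\Big(-\frac{c_0(1-\theta_{\max})}{2n}\,k(t)\Big)\|y[0]\|_\pi .
\]
\end{theorem}

\begin{IEEEproof}
Scale the weights so that $(1-q)\alpha-q\iota=1$. Let $W=[a_{ij}f_{ij}(0)]$ include all $n$ rows, and let $d_i$ be its row sums. Put $\widetilde W=W-\E W$, $J=\one\one^T/n$ and $\delta=\sqrt{(\log n)/d}$, so that $\E W=dJ-(d/n)I$ and $\delta\to0$.

We use Bernstein's inequality and the following consequence of \cite[Corollary~3.12 and Remark~3.13]{BvH}. If an $n\times n$ matrix has independent centered entries bounded by $b$, whose variances sum to at most $v$ in each row and column, then its spectral norm is at most $C(\sqrt v+b\sqrt{\log n})$ with probability at least $1-1/n$. Thus, with probability tending to one, all in-degrees and out-degrees are at most $2d$, and
\[
\max_i|d_i-d|\le C\delta d,\qquad\|\widetilde W\|_2\le C\sqrt d .
\]

\emph{Part I: The stationary vector is positive.} We use a leave-one-out argument, as in \cite{Chen}. The matrix $L=\diag(d_i)-W$ satisfies $L\one=0$ and $\|L-d(I-J)\|_2\le C\delta d$. Hence $\|u^TL\|_2\ge\frac d2\|u\|_2$ for all $u\perp\one$, and $L$ has a unique left null vector $v$ with $\one^Tv=n$.

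Replacing column $j$ of $W$ by its mean turns $L$ into
\[
L^{(j)}=L-\sum_i\widetilde W_{ij}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^T,
\]
where the $\mathbf e_i$ are the coordinate vectors. Since $L^{(j)}\one=0$ and $\|L-L^{(j)}\|_2\le C\sqrt d$, this matrix also has a unique left null vector $v^{(j)}$ with sum $n$. On outcomes where no unique such vector exists, set $v^{(j)}=0$. Then $v^{(j)}$ is independent of column $j$ of $W$. By Bernstein's inequality, with probability tending to one, $|\sum_iv_i^{(j)}\widetilde W_{ij}|\le C\delta d\|v^{(j)}\|_\infty$ for all $j$. From
\[
(v^{(j)}-v)^TL=\sum_iv_i^{(j)}\widetilde W_{ij}(\mathbf e_i-\mathbf e_j)^T
\]
we get $\|v^{(j)}-v\|_2\le C\delta\|v^{(j)}\|_\infty$. As $\delta\to0$, this implies $\|v^{(j)}-v\|_2\le C\delta\|v\|_\infty$.

Coordinate $j$ of $(v^{(j)})^TL^{(j)}=0$ reads $d_jv_j^{(j)}=\frac dn(n-v_j^{(j)})$, so $|v_j^{(j)}-1|\le C\delta$. Therefore $\|v-\one\|_\infty\le C\delta(1+\|v\|_\infty)$, and hence $\|v-\one\|_\infty\le C\delta$. The probability vector $\pi$ proportional to $(v_id_i)_i$ is stationary for $P=\diag(d_i)^{-1}W$ and satisfies $|n\pi_i-1|\le C\delta$.

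\emph{Part II: The spectral condition.} Since $PJ=J$,
\[
P-J=P(I-J)=\diag(d_i)^{-1}\Big(\widetilde W-\frac dnI\Big)(I-J),
\]
so $\|P-J\|_2\le C/\sqrt d$. Moreover $P-\Pi=(I-\Pi)(P-J)$ and $\|I-\Pi\|_\pi\le1$. Thus $\sigma\le C/\sqrt d$, which gives (\ref{eq:cond1}) when $C_*$ is large. The degree bounds give $\rho\le C$. By Remark~\ref{rem:any} these estimates serve for every leader, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}
For $q>0$, with high probability the absolute values in each row of the follower block of $P$ sum to
\[
\frac{(1-q)\alpha+q\iota}{(1-q)\alpha-q\iota}+o(1)>1 .
\]
The matrix of absolute values then has spectral radius greater than one. So no argument that replaces weights by their absolute values, including the super-stochastic products of \cite{Shi}, can prove Theorem~\ref{thm:random}. By the necessity part of \cite{Chazan}, the conclusion is false if agents may use outdated opinions.
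\end{remark}

\subsection{A large ``12 Angry Men'' network}

When one dissenter faces an almost unanimous group, the weights may depend on opinion difference by an amount that does not shrink with the size of the group.

\begin{corollary}
In the setting of Theorem~\ref{thm:random} there is $\varepsilon_*>0$, independent of $n$ and $d$, such that the following holds with probability tending to one. Let the weight functions satisfy Assumption~\ref{as:2} with $\varepsilon\le\varepsilon_*$, and let $\theta_i\in[1/2,1)$. If any one agent holds the opinion $1$ firmly and all the others start within $n^{-1/2}$ of $-1$, then all opinions converge to $1$ under every schedule.
\end{corollary}

\begin{IEEEproof}
We have $\|y[0]\|_\pi^2\le\|x[0]+\one\|_\pi^2\le1/n+4\pi_n\le6\pi_n$. With $\varepsilon_*=c_0/(4C_*)$ we get $\eta\le c_0/4$, so (\ref{eq:cond2}) holds and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

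\section{Conclusion}\label{section:7}

For the delay-free DeGroot-style rule with constant signed weights and a positive stationary vector, the largest bound on $\sigma$ that guarantees leader-driven consensus under every schedule has been shown to be of order $1/\log n$. The condition takes account of cancellation between trust and distrust, and it holds in sufficiently dense random networks whenever trust prevails on average. The constants have not been optimized, so the results are informative mainly for large networks. The condition is sharp as a bound on $\sigma$, but it is not necessary for an individual network. Two questions remain open here: the extension to networks with strong community structure, and convergence from all initial opinions when the leader's share is small and the sensitivity of the weights is of constant order.

\end{document}
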